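\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Tpr}{T_{\mathrm{pr}}}
\newcommand{\Tsh}{T_{\mathrm{sh}}}

\title{On the Price of Contention for Ring-All-Reduce Learning Jobs\\ in Multi-Tenant GPU Clusters with Arbitrary Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ring-all-reduce (RAR) is bandwidth-optimal for a training job that has the network to itself. In a multi-tenant GPU cluster, rings compete for links, and it is natural to ask how much of the resulting loss is unavoidable. We answer this question, up to constant factors, for networks of arbitrary topology and link capacities. In our model the GPUs are identical, the jobs are known in advance, each hop of a ring follows one path, the scheduler may cap sending rates, and a job's execution time is determined by the bandwidth of its ring. Our contributions are three-fold: i) We show that contention costs only an absolute constant. Any non-preemptive gang schedule in which each job has a private copy of the network can be converted, in polynomial time, into one for the shared network whose makespan is at most $128$ times larger; ii) We show that the approximability of the makespan is $\Theta(h)$, where $h$ is the number of nested bandwidth tiers. We give a $16h$-approximation and prove that any ratio below $h-2$ is NP-hard for each fixed $h\ge4$, even without contention. A constant ratio is possible on every network if jobs can be preempted and migrated, or if every server has a constant fraction more GPUs; and iii) We show that on tree networks the worst-case price of contention of any all-reduce with balanced, bandwidth-optimal traffic is, up to a constant, the cutwidth of its traffic pattern. The constant for rings is thus not shared by all bandwidth-optimal designs.
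\end{abstract}

\section{Introduction}\label{sec:intro}

{\bf Background and Motivation:}
Distributed deep learning jobs commonly synchronize their gradients by ring-all-reduce (RAR), in which the traffic per worker stays bounded as the number of workers grows~\cite{PY}. This guarantee concerns one job. When several jobs run together, their rings share links, and measured training times can more than double~\cite{Wang}.

Yu, Ji, Rajan and Liu~\cite{YJRL} formulated contention-aware scheduling of RAR jobs as a makespan minimization problem. For a cluster with one intra-server and one inter-server link speed, they proved an approximation ratio of $n_g\varphi u/l$. Here $n_g$ is the largest GPU request, $\varphi$ is the largest factor by which a job's execution time varies between schedules, and $u/l$ measures estimation error. Since $\varphi$ includes the slowdown due to contention, this bound does not say whether contention can be avoided.

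Two questions therefore arise. \emph{Is there a bandwidth optimality theorem for many rings at once?} And \emph{how well can RAR jobs be scheduled in polynomial time on a general network?} We study both by comparing the cluster with an ideal one that has the same GPUs but gives every job a private copy of the network. We call the ratio of the two optimal makespans the \emph{price of contention}.

\smallskip
{\bf Technical Challenges:}
\emph{First}, with unequal link capacities, a communication-heavy job must stay in a fast region of the network, while slower rings may have to pass through that region. Placing the jobs one after another along a line can put a fast job on a slow link. \emph{Second}, without preemption a job needs the same GPUs throughout its execution, but the GPUs left free by jobs in faster regions change over time. Treating the regions one tier at a time loses a factor that grows with the number of tiers. \emph{Third}, GPUs are interchangeable. A hardness proof cannot prescribe the GPUs of a job and must force its choices through link capacities alone.

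\smallskip
{\bf Our Contributions:}
We consider offline scheduling on $N$ identical GPUs in an arbitrary connected network with full-duplex links. Each hop of a ring follows one path, the scheduler may cap sending rates, and execution time depends on the placement only through the ring's bandwidth. Section~\ref{sec:model} gives the details. Our results are as follows.

\begin{itemize}
\item \emph{Contention costs a constant on every network.} The GPUs of any set of concurrent jobs can be redistributed so that all jobs simultaneously get $1/8$ of the bandwidth they had with private networks (Theorem~\ref{thm:static}). For non-preemptive schedules, the price of contention is at most $128$. Moreover, any private schedule can be converted so that \emph{every} job's completion time grows by a factor of at most $512$ (Theorem~\ref{thm:price}).

\item \emph{The approximability is $\Theta(h)$.} Let $h$ be the number of nested bandwidth tiers; the cluster of~\cite{YJRL} has $h=2$. We give a $16h$-approximation (Theorem~\ref{thm:tier}) and an $O(\log N)$-approximation (Theorem~\ref{thm:log}). For each fixed $h\ge4$, a ratio below $h-2$ is NP-hard, even on trees and even without contention (Theorem~\ref{thm:hard}). The reduction uses capacities that span an exponential range.

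\item \emph{The hardness comes from rigid gang scheduling.} On every network, the ratio drops to $O(\varepsilon^{-2})$ if each server has $1+\varepsilon$ times as many GPUs, rounded up (Theorem~\ref{thm:log}). It drops to $160$ if preemption and migration are free (Theorem~\ref{thm:pre}).

\item \emph{Cutwidth determines which collectives tolerate sharing.} On tree networks, consider a balanced traffic pattern with normalized cutwidth $\omega$ and minimum cut $\mu$. Its worst-case price lies between $\omega$ and $256\,\omega/\mu$ (Theorem~\ref{thm:width}). For $G$ workers this is $\Theta(1)$ for rings, $\Theta(\log G)$ for binary trees and $\Theta(G)$ for sharded parameter servers.
\end{itemize}

We have not optimized the constants. The model of~\cite{YJRL} also has a latency proportional to the number of servers that a job spans. We cover this term only in Theorem~\ref{thm:tier}, and only for servers of equal size (Remark~\ref{rem:model}).

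Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:primer} recalls RAR. Section~\ref{sec:model} states the problem. Section~\ref{sec:alg} contains the hardness result and the main algorithms, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:beyond} treats other traffic patterns, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Contention between training jobs has mostly been addressed by systems methods. Wang et al.~\cite{Wang} use placement and communication heuristics, CASSINI~\cite{Cassini} shifts communication phases in time, and vClos~\cite{vClos} reserves a subnetwork of a leaf-spine fabric for each job. GADGET~\cite{Gadget} has a performance guarantee under per-job bandwidth reservations. For a single job, Patarasuk and Yuan~\cite{PY} construct contention-free rings on trees, and ForestColl~\cite{Forest} optimizes collectives on heterogeneous fabrics. In scheduling theory, Bleuse et al.~\cite{Bleuse} avoid interference by imposing geometric constraints on lines and rings. Fotakis et al.~\cite{FMP} let a job's speed depend on its set of machines, under concavity assumptions and without shared links.

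The closest works are~\cite{YJRL} and MonkeyTree~\cite{Monkey}. The latter proves that placing jobs consecutively leaves at most two fragmented jobs per rack, and also considers three-tier Clos networks. That argument is the step we apply within each region in Lemma~\ref{lem:deal}. MonkeyTree maintains its placements by migration. We instead bound bandwidth and completion times under arbitrary link capacities, and our main result needs no migration. The hardness proof in~\cite{YJRL} fixes the workers of each job in advance, whereas ours leaves the placement to the scheduler.

We use several classical tools: maximum-capacity spanning trees~\cite{Hu}, assignment rounding~\cite{LST}, shelf packing~\cite{CGJT}, iterated rounding~\cite{BF,Karp}, geometric batching~\cite{HSSW}, and sampling with alteration~\cite{BKNS}. The layered structure of our reduction is inspired by the hardness proof of Chuzhoy and Naor~\cite{CN} for machine minimization.

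\section{Ring-All-Reduce: A Primer}\label{sec:primer}

Suppose that $G$ workers each hold a gradient of size $m$. RAR arranges them in a cycle and cuts each gradient into $G$ pieces. Partial sums travel around the cycle for $G-1$ steps, and the finished sums travel for another $G-1$ steps. Each worker thus sends $2m(G-1)/G$ data per iteration, all of it to its successor. We use two features of this process: all hops carry the same traffic, and the cyclic order can be chosen freely.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

{\bf 1) Network Model:}
The network is a connected graph $H$. Link $e$ has capacity $c_e>0$ in each direction. Node $s$ holds $O_s\ge0$ identical GPUs and is a \emph{server} if $O_s\ge1$. Every node can forward traffic, and traffic within a server uses no link. The set of GPUs is $\mathcal N$, and $N=|\mathcal N|$.

A \emph{ring} on $S\subseteq\mathcal N$ is a cyclic order of $S$ together with one path for each hop. At bandwidth $B$, it consumes $B$ for each traversal of a directed link. Let $b(S)$ be the largest $b$ such that the servers of $S$ are connected by links of capacity at least $b$, with $b(S)=\infty$ if $S$ lies in one server. No ring on $S$ can have bandwidth above $b(S)$.

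\smallskip
{\bf 2) Execution Time Model:}
Job $j\in\mathcal J$ requests $G_j\le N$ GPUs. At bandwidth $B\in(0,\infty]$ it takes time $\rho_j(B)>0$. If $B$ varies, the job progresses at rate $1/\rho_j(B)$. We assume that $\rho_j$ is non-increasing and computable in polynomial time, and that
\begin{equation}\label{eq:slow}
\rho_j(B/x)\le x\,\rho_j(B)\qquad\text{for all }x\ge1 .
\end{equation}
The standard example is $F_j\bigl(\Delta_j+2m_j(G_j-1)/(G_j\min\{B,b^i\})\bigr)$. Here $F_j$ is the number of iterations, $\Delta_j$ the computation time and fixed latency per iteration, $m_j$ the gradient size, and $b^i$ the intra-server bandwidth.

\smallskip
{\bf 3) Scheduling Model:}
Time is continuous. A schedule gives each job a start time and a set $S_j$ of $G_j$ GPUs, which the job holds exclusively until it completes. In a \emph{shared} schedule, each job also has a ring on $S_j$ and a bandwidth, and the rings respect all link capacities at all times. In a \emph{private} schedule, job $j$ runs at bandwidth $b(S_j)$ regardless of the other jobs.

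\subsection{Problem Statement}

Let $\Tsh$ and $\Tpr$ be the minimum makespans of shared and private schedules. Then $\Tpr\le\Tsh$. Our problem is to compute a shared schedule of small makespan, and the price of contention is $\Tsh/\Tpr$. We prove our approximation ratios against $\Tpr$, so they also hold against $\Tsh$. Polynomial time means polynomial in $N$ and in the encoding length of the network and the jobs.

\section{Solution Approach}\label{sec:alg}

{\bf 1) Basic Idea:}
We group the GPUs into nested regions, within which the available bandwidth is known up to a factor of two. Each job is given one region as its home. We then arrange that at most two running jobs with the same home cross any link. The speeds of the regions that use a link decrease geometrically, so their total traffic is dominated by the fastest one.

\smallskip
{\bf 2) Problem Reformulation:}
For $i\in\mathbb Z$, let $H_i$ consist of all nodes and the links of capacity at least $2^i$. An \emph{island} is a nonempty set that is the set of GPUs of a component of some $H_i$. Its \emph{speed} $\beta(C)$ is the supremum of $2^i$ over these $i$, which is infinite exactly for single servers. Any two islands are nested or disjoint, so there are fewer than $2N$ of them. The \emph{number of tiers} $h$ is the largest number of distinct islands in a chain.

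Fix a maximum-capacity spanning tree of $H$, called the \emph{backbone}, and root it. List the GPUs by the preorder of their nodes. The GPUs below any backbone link then form an interval of this list. The \emph{canonical ring} on $S$ visits $S$ in list order along backbone paths. If $S$ has GPUs on both sides of a backbone link, we say that $S$ \emph{crosses} the link, and the ring traverses it once in each direction. The ring uses no other link. All rings that we construct are canonical.

\begin{lem}[Islands]\label{lem:island}
\emph{(a)} If $C$ is the smallest island containing $S$, then $b(S)\le2\beta(C)$.
\emph{(b)} If $S\subseteq C$ and $\beta(C)=2^i$, the canonical ring on $S$ lies in the component of $H_i$ whose GPU set is $C$.
\emph{(c)} Canonical rings inside disjoint islands share no link.
\end{lem}

\begin{proof}
For (a), let $\beta(C)=2^i$, since the infinite case is trivial. If $b(S)\ge2^{i+1}$, then $S$ lies in a component of $H_{i+1}$. The GPU set of that component is contained in $C$ and so equals $C$, contradicting $\beta(C)=2^i$. Part (b) holds because a maximum-capacity spanning tree contains a spanning tree of every component of every $H_i$~\cite{Hu}. For (c), components of $H_i$ and $H_{i'}$ that share a link are nested.
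\end{proof}

Define the \emph{nominal time} of job $j$ on island $C$ as $p_{jC}=\rho_j(2\beta(C))$. By~\eqref{eq:slow},
\begin{equation}\label{eq:nominal}
\rho_j(\beta(C)/x)\le 2x\,p_{jC}\qquad\text{for all }x\ge1 .
\end{equation}
A \emph{$T$-assignment} gives each job an island $C_j$, its \emph{home}, such that $G_j\le|C_j|$, $p_j:=p_{jC_j}\le T$, and
\begin{equation}\label{eq:area}
\sum_{j:\,C_j\subseteq C}G_jp_j\le T|C|\qquad\text{for every island }C .
\end{equation}
Given a private schedule of makespan $T$, let $C_j$ be the smallest island containing $S_j$. By Lemma~\ref{lem:island}(a), job $j$ runs for at least $p_j$, so this is a $T$-assignment.

The linear relaxation has a variable $x_{jC}\ge0$ for each pair with $G_j\le|C|$ and $p_{jC}\le T$:
\begin{equation}\label{eq:lp}
\sum_Cx_{jC}=1\quad\forall j,\qquad\qquad
\sum_j\sum_{C'\subseteq C}G_jp_{jC'}x_{jC'}\le T|C|\quad\forall C .
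\end{equation}
Let $T^*$ be the least $T$ for which~\eqref{eq:lp} is feasible. Then $T^*\le\Tpr$. It can be computed with one linear program for each choice of the largest permitted $p_{jC}$.

\smallskip
{\bf 3) Hardness of Approximation:}
Before describing the algorithms, we show that their ratios must depend on the network.

\begin{thm}[Hardness]\label{thm:hard}
Fix $h\ge4$. On tree networks with at most $h$ tiers and capacities encoded in binary, it is NP-hard to distinguish $\Tsh\le1$ from $\Tpr\ge h-2$. Hence neither $\Tsh$ nor $\Tpr$ can be approximated within a factor below $h-2$ unless $\mathrm P=\mathrm{NP}$.
\end{thm}

\begin{proof}
Let $k=h-2$. A Label Cover instance is a bipartite graph on $U\cup U'$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma$ satisfies $e=uw$, where $u\in U$ and $w\in U'$, if $\pi_e(\sigma(u))=\sigma(w)$. For some constant alphabet with $|\Sigma|\ge k$, it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from those in which at most a $1/k^2$ fraction can (NO)~\cite{ALMSS,Raz}.

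\emph{Step 1: A forest.}
A \emph{track} is a tuple $(w,\ell_1,\dots,\ell_k)$ with $w\in U'$ and distinct labels $\ell_i\in\Sigma$. It \emph{fits} the triple $(u,a,i)$ if some edge $e=uw$ has $\pi_e(a)=\ell_i$. Create one node of depth $0$ on each track. Then, for $i=1,\dots,k$, consider every $u\in U$ and every family $(P_a)_{a\in\Sigma}$ of nodes of depth $i-1$ such that the track of $P_a$ fits $(u,a,i)$. For each such pair, create a job $j$ of depth $i$ that owns $|\Sigma|$ new nodes $(j,a)$. Node $(j,a)$ is a child of $P_a$ and lies on the same track. If there are $n_i$ nodes of depth $i$, then $n_i\le|U||\Sigma|\,n_{i-1}^{|\Sigma|}$, so the total number $M$ of nodes is polynomial.

A \emph{choice} selects one node of each job. In a YES instance with satisfying labeling $\sigma$, let each job created for $u$ select its node with label $\sigma(u)$. A selected node of depth $i$ on track $(w,\ell_1,\dots,\ell_k)$ then has $\ell_i=\sigma(w)$. The $\ell_i$ are distinct, so no selected node is an ancestor of another.

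\emph{Step 2: In a NO instance, every choice selects $k$ nodes on one path.}
Call a node \emph{full} if it has depth $0$, or if it is selected and its parent is full. Let $\Lambda_i$ be the set of tracks with a full node of depth $i$. We claim that for every $u$ and every $i\ge1$ there is a label $\sigma_i(u)$ with the following property:
\begin{equation}\label{eq:track}
\text{every track in $\Lambda_{i-1}$ that fits $(u,\sigma_i(u),i)$ belongs to $\Lambda_i$.}
\end{equation}
Otherwise, for each $a\in\Sigma$, some track in $\Lambda_{i-1}\setminus\Lambda_i$ fits $(u,a,i)$. Let $P_a$ be a full node of depth $i-1$ on that track. The job created for $u$ and $(P_a)_a$ selects a child of some $P_a$. This child is full, so its track is in $\Lambda_i$, a contradiction.

Let $L_i(w)=\{\pi_e(\sigma_i(u)):e=uw\}$. Extend $\sigma_i$ to $U'$ by giving each $w$ the value that occurs on the most edges at $w$. If $|L_i(w)|\le k-1$, this satisfies at least a $1/(k-1)$ fraction of those edges. Hence, for each $i$, at most a $(k-1)/k^2$ fraction of all edges end at such vertices. Since $k(k-1)<k^2$, some $w$ has $|L_i(w)|\ge k$ for all $i$. Pick distinct labels $\ell_i\in L_i(w)$. The track $(w,\ell_1,\dots,\ell_k)$ is in $\Lambda_0$, and for each $i$ it fits $(u,\sigma_i(u),i)$ for some $u$. By~\eqref{eq:track} it is in $\Lambda_k$, as required.

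\emph{Step 3: The network.}
Merge the nodes of depth $0$ into one root. No node of the resulting tree holds GPUs. Number the jobs $1,\dots,J$ by non-increasing depth and set $G_0=1$. For $j=1,\dots,J$, let $G_j$ be the least integer that exceeds $G_{j-1}$ and, for each node of $j$, exceeds the number of GPUs already below that node. Then attach one-GPU servers to each node of $j$ until exactly $G_j$ GPUs lie below it. The largest request grows by a factor of $O(M)$ per depth, so $N=M^{O(k)}$.

The links from a node of job $j$ to its children have capacity $k^{-j}$, and the links at the root have capacity $k^{-J-1}$. Set $\rho_j(B)=k^{-j}/\min\{B,1\}$. Capacities increase downward, so every island is a server or the set of GPUs below a node. There are at most $k+2$ tiers.

In a YES instance, run each job on the GPUs below its selected node. The jobs share no GPU and no link, so $\Tsh\le1$.

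Now consider a private schedule of makespan below $k$. Let $v$ be the lowest common ancestor of the servers of $S_j$. Then $b(S_j)$ is the capacity of the links from $v$ to its children. At least $G_j$ GPUs lie below $v$, so $v$ is the root or belongs to a job $j'\ge j$. Unless $v$ belongs to $j$, the job takes time at least $k$. Thus each job occupies all GPUs below one of its own nodes for one time unit, which defines a choice. In a NO instance, Step~2 gives $k$ jobs with a common GPU, a contradiction. Hence $\Tpr\ge k$.
\end{proof}

\smallskip
{\bf 4) Algorithm Description:}
Our first procedure places items that are to run at the same time.

\medskip\noindent
{\bf Algorithm 1 (Deal).} \emph{Input:} items, each with a positive integer width and a home.

Process the islands by non-decreasing size. At island $C$, list the unused GPUs of $C$ in order, and give consecutive blocks of this list to the items with home $C$.

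\medskip
The second procedure schedules jobs that leave some room in their homes. It groups most of them into stacks that can be dealt all at once. One stack per island may be too wide for this. Each of its jobs receives more candidate GPUs than it needs, and runs at a time when enough of them are free. For $\lambda>1$, let
\[
K_\lambda=\Bigl\lceil 4+\frac{\lambda}{\lambda-1}\Bigl(1+\frac{2\lambda^2}{\lambda-1}\Bigr)\Bigr\rceil .
\]

\noindent
{\bf Algorithm 2 (Stack and Slot).} \emph{Input:} a $T$-assignment with $\lambda^2G_j\le|C_j|$ for all $j$.
\begin{enumerate}
\item For each island, sort the jobs with that home by non-increasing $G_j$. Cut the sequence into \emph{stacks}, closing a stack as soon as its total nominal time reaches $T$. The width of a stack is its largest $G_j$.
\item Deal all stacks except the first stack of each island. The jobs of a dealt stack run one after another within its block, at bandwidth $\beta(C_j)/4$.
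\item For each remaining job, round $p_j$ up to the nearest $\bar p_j\in\{T,T/2,T/4,\dots\}$. Give every GPU load $0$. In order of non-decreasing $|C_j|$, let $A_j$ be the $\lfloor\lambda G_j\rfloor$ least loaded GPUs of $C_j$, and add $\bar p_j$ to their loads.
\item Place these jobs in order of non-increasing $\bar p_j$. For job $j$, cut $[0,K_\lambda T)$ into slots of length $\bar p_j$. Take the earliest slot in which no job with the same home has been placed and at least $G_j$ GPUs of $A_j$ are free. Give the job $G_j$ of those GPUs.
\item Stretch the plan of Step~4 by a factor of $4$. Run it after Step~2, at bandwidths $\beta(C_j)/2$.
\end{enumerate}

Call a job \emph{tight} if $3G_j>|C_j|$. Tight jobs are hard to schedule, as Theorem~\ref{thm:hard} shows, but they cause little contention. The third procedure therefore leaves them where they are.

\medskip\noindent
{\bf Algorithm 3 (Convert).} \emph{Input:} a private schedule of makespan $T$.

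Let $C_j$ be the smallest island containing $S_j$. Run the tight jobs on their original GPUs at bandwidths $\beta(C_j)/4$, with their start times multiplied by $8$. Then run Algorithm~2 on the other jobs with $\lambda=\sqrt3$.

\section{Performance Analysis}\label{sec:analysis}

The analysis has three parts:
\begin{enumerate}
\item[1)] Lemmas~\ref{lem:share} and~\ref{lem:deal} bound the traffic on a link and yield Theorem~\ref{thm:static}.
\item[2)] Lemma~\ref{lem:roomy} bounds the makespan of Algorithm~2 and yields Theorem~\ref{thm:price}.
\item[3)] Theorems~\ref{thm:tier}, \ref{thm:log} and~\ref{thm:pre} compute schedules from linear programs.
\end{enumerate}

\begin{lem}[Link Sharing]\label{lem:share}
Suppose that every running job lies within its home, and that for each island $C$ and link $e$, at most $q$ running jobs with home $C$ cross $e$. Then the bandwidths $\beta(C_j)/(2q)$ respect all capacities.
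\end{lem}

\begin{proof}
Suppose that a job with home $C$ crosses $e$, and let $\beta(C)=2^i$. By Lemma~\ref{lem:island}(b), $2^i\le c_e$, and $C$ is the GPU set of the component of $H_i$ containing $e$. So each $i$ accounts for at most one home. The traffic in each direction of $e$ is at most $\sum_{i:\,2^i\le c_e}q\cdot2^i/(2q)\le c_e$.
\end{proof}

\begin{lem}[Dealing]\label{lem:deal}
Suppose that, for every island $C$, the items with homes contained in $C$ have total width at most $|C|$. Then Algorithm~1 gives the items disjoint blocks within their homes, and at most two blocks with the same home cross any link.
\end{lem}

\begin{proof}
When $C$ is processed, its used GPUs belong to items with homes strictly inside $C$, so enough GPUs remain. The blocks with home $C$ are disjoint intervals of one sublist of the GPUs. The GPUs below a link also form an interval of this sublist. A block that crosses the link must straddle one of the two ends of that interval.
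\end{proof}

\begin{thm}[Simultaneous Bandwidth]\label{thm:static}
In any network, let $S_1,\dots,S_n$ be disjoint nonempty sets of GPUs. There are disjoint sets $S_j'$ with $|S_j'|=|S_j|$ whose canonical rings can run simultaneously at bandwidths of at least $b(S_j)/8$.
\end{thm}

\begin{proof}
Deal items of width $|S_j|$ whose homes $C_j$ are the smallest islands containing $S_j$. Disjointness gives the hypothesis of Lemma~\ref{lem:deal}. By Lemmas~\ref{lem:share} and~\ref{lem:island}(a), ring $j$ can run at $\beta(C_j)/4\ge b(S_j)/8$.
\end{proof}

\begin{lem}[Makespan of Algorithm 2]\label{lem:roomy}
Algorithm~2 returns a shared schedule of makespan at most $(16+4K_\lambda)T$.
\end{lem}

\begin{proof}
\emph{Steps 1 and 2.}
Every stack has total nominal time below $2T$. A stack that has a successor has total nominal time at least $T$, and each of its jobs is at least as wide as the successor. The successor's width is therefore at most $\frac1T\sum G_jp_j$, summed over the preceding stack. By~\eqref{eq:area}, the dealt stacks satisfy the hypothesis of Lemma~\ref{lem:deal}. Each block holds one job at a time, so Lemma~\ref{lem:share} applies with $q=2$. By~\eqref{eq:nominal}, Step~2 ends by time $8\cdot2T=16T$.

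\emph{Step 3.}
We have $\bar p_j<2p_j$ and $\bar p_j\le T$. When job $j$ is processed, every earlier job with a candidate in $C_j$ has its home inside $C_j$. By~\eqref{eq:area}, the total load on $C_j$ is then at most $2\lambda T|C_j|$. Since $|A_j|\le\lambda G_j\le|C_j|/\lambda$, at least $(1-1/\lambda)|C_j|$ GPUs of $C_j$ are not chosen. Each of them has at least the load of any chosen GPU. A chosen GPU thus has load at most $2\lambda^2T/(\lambda-1)$ before $\bar p_j$ is added. Hence no load ever exceeds
\[
L=\Bigl(1+\frac{2\lambda^2}{\lambda-1}\Bigr)T .
\]

\emph{Step 4.}
We show that job $j$ finds a slot. Every job placed earlier occupies a union of slots of length $\bar p_j$. The jobs with home $C_j$ come from one stack, so they rule out slots of total length below $4T$.

In a slot where fewer than $G_j$ GPUs of $A_j$ are free, the number of busy ones is at least $\lfloor\lambda G_j\rfloor-G_j+1>(\lambda-1)G_j$. Jobs use only their candidates, so the total busy time of the GPUs in $A_j$ is at most $\lambda G_jL$. Such slots therefore have total length at most $\lambda L/(\lambda-1)$. The two kinds of slots together have length below $4T+\lambda L/(\lambda-1)\le K_\lambda T$, so some slot remains.

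\emph{Step 5.}
Jobs with the same home never overlap in time, so Lemma~\ref{lem:share} applies with $q=1$. By~\eqref{eq:nominal}, job $j$ needs at most $4p_j$ and fits in its stretched slot. This step takes at most $4K_\lambda T$.
\end{proof}

Algorithm~2 runs in polynomial time. The number of slots may be large, but the earliest admissible slot starts at $0$ or at the end of a job placed earlier.

\begin{thm}[Price of Contention]\label{thm:price}
On every network, $\Tsh\le128\,\Tpr$. Moreover, a private schedule can be converted in polynomial time into a shared schedule with either of the following guarantees:
\begin{enumerate}
\item[\emph{(a)}] the makespan grows by a factor of at most $128$;
\item[\emph{(b)}] no job starts earlier than before, and each job's completion time grows by a factor of at most $512$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Algorithm~3. A tight job originally ran for at least $p_j$ and now needs at most $8p_j$, so it fits in its stretched interval. At most two tight jobs with the same home run together, because each holds more than a third of that home. Lemma~\ref{lem:share} with $q=2$ shows that their bandwidths are feasible, and they finish by time $8T$. The other jobs form a $T$-assignment with $3G_j\le|C_j|$. Since $K_{\sqrt3}=26$, they take at most $120T$ by Lemma~\ref{lem:roomy}.

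For (b), let batch $i\in\mathbb Z$ consist of the jobs whose private completion time lies in $(2^{i-1},2^i]$. By (a), it can be run within the window $[128\cdot2^i,\,128\cdot2^{i+1}]$. These windows have disjoint interiors. Each job of the batch starts after time $2^i$ and completes by time $512\cdot2^{i-1}$.
\end{proof}

Part (b) transfers any approximation guarantee for weighted completion time, with or without release times, from private to shared networks at a constant loss. We now compute schedules from scratch, starting with the counterpart of Theorem~\ref{thm:hard}.

\begin{thm}[Approximation Ratio]\label{thm:tier}
On a network with $h$ tiers, a shared schedule of makespan at most $16h\,\Tpr$ can be computed in polynomial time. No link in this schedule carries more than two rings at a time.
\end{thm}

\begin{proof}
Take a solution of~\eqref{eq:lp} with $T=T^*$. View each island $C$ as a machine on which job $j$ has size $G_jp_{jC}/|C|$. The fractional load of every machine is at most $T$. The rounding of Lenstra, Shmoys and Tardos~\cite{LST} then gives an integral assignment, using only permitted pairs, in which each machine has load at most $T$ once one of its jobs is removed.

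On island $C$, put the removed job on a shelf of its own. Pack the others, as rectangles of width $G_j$ and height $p_{jC}$, into a strip of width $|C|$ by Next-Fit Decreasing Height. Its shelves have total height at most twice the total area divided by $|C|$, plus the largest height~\cite{CGJT}. All shelves of $C$ together thus have height at most $4T$.

Run these shelves one after another, giving the jobs on a shelf consecutive blocks of $C$. As in Lemma~\ref{lem:deal}, at most two of them cross any link. By Lemma~\ref{lem:island}(b), each can run at $\beta(C)/2$, so island $C$ finishes within $16T$. Islands that are contained in the same number of islands are disjoint, and by Lemma~\ref{lem:island}(c) they can run in parallel. There are $h$ such groups.
\end{proof}

\begin{remark}\label{rem:model}
Theorem~\ref{thm:tier} needs no rate control. If two rings on a link each get a fraction $1/f(2)$ of its capacity, where $f$ is a degradation function as in~\cite{YJRL}, the ratio becomes $8f(2)h$. The theorem also allows an extra execution time of $\gamma_j$ per server spanned, provided that all servers hold the same number $O$ of GPUs. To see this, add $\gamma_j\lceil G_j/O\rceil$ to $p_{jC}$, which remains a lower bound. A consecutive block of $G_j$ GPUs meets at most $2\lceil G_j/O\rceil$ servers, so at bandwidth $\beta(C)/2$ the job still takes at most $4p_{jC}$.
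\end{remark}

To remove the dependence on $h$, we round all tiers together. The \emph{class} of an island $C$ is $\lfloor\log_2|C|\rfloor$. Let $\hat C$ be the largest island of the same class that contains $C$, so $|\hat C|<2|C|$. Islands of the form $\hat C$ are \emph{major}. Distinct major islands of the same class are disjoint.

\begin{lem}[Rounding]\label{lem:round}
In polynomial time, one can find an $8T^*$-assignment in which $\sum_{j:\,C_j\subseteq D}G_jp_j\le4T^*|D|$ for every major island $D$.
\end{lem}

\begin{proof}
Take a solution $x$ of~\eqref{eq:lp} with $T=T^*$. Write the constraint of a major island $D$ as $\sum_va_{Dv}x_v\le1$. For $v=(j,C)$, we have $a_{Dv}\le|C|/|D|$ if $C\subseteq D$, and $a_{Dv}=0$ otherwise. At most one major island of each class contains $C$, so $\sum_Da_{Dv}\le1+(1+\frac12+\cdots)=3$.

While the set $\Phi$ of fractional variables is nonempty, do the following. Permanently drop each remaining constraint $D$ with $\sum_{v\in\Phi}a_{Dv}(1-x_v)\le3$. Fewer than $\sum_{v\in\Phi}(1-x_v)$ constraints remain. Exactly $\sum_{v\in\Phi}x_v$ jobs have a fractional variable. Together these numbers are below $|\Phi|$. We can therefore move the variables in $\Phi$, preserving the job equations and the left sides of the remaining constraints, until one of them becomes integral.

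The left side of a constraint is at most $1$ while it is kept, and grows by at most $3$ after it is dropped. This proves the bound for major islands. Applying it to $\hat C$ gives~\eqref{eq:area} for $C$ with $8T^*$ in place of $T$.
\end{proof}

\begin{thm}[Arbitrarily Many Tiers]\label{thm:log}
On every network, the following can be computed in polynomial time:
\begin{enumerate}
\item[\emph{(a)}] a shared schedule of makespan at most $(1008+48\log_2N)\,\Tpr$;
\item[\emph{(b)}] for fixed $\varepsilon\in(0,1]$, a shared schedule of makespan $O(\varepsilon^{-2})\,\Tpr$ that uses $\lceil(1+\varepsilon)O_s\rceil$ GPUs at each server $s$ and the original links. Here $\Tpr$ refers to the original cluster.
\end{enumerate}
\end{thm}

\begin{proof}
Use the assignment of Lemma~\ref{lem:round}. For (a), Algorithm~2 runs the jobs that are not tight in time $120\cdot8T^*$. A tight job with $\hat C_j=D$ has $G_j>|D|/6$, so these jobs have total nominal time at most $24T^*$. Run them one at a time within their homes at bandwidth $\beta(C_j)$, which takes at most $48T^*$. Major islands of the same class run in parallel by Lemma~\ref{lem:island}(c), and there are at most $1+\log_2N$ classes.

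For (b), the enlarged islands keep their speeds, satisfy~\eqref{eq:area} with $8T^*$, and have $(1+\varepsilon)G_j\le|C_j|$ for every job. Apply Lemma~\ref{lem:roomy} with $\lambda=\sqrt{1+\varepsilon}$, for which $K_\lambda=O(\varepsilon^{-2})$.
\end{proof}

\begin{thm}[Preemption]\label{thm:pre}
Suppose that jobs can be suspended and resumed on any $G_j$ GPUs at no cost. On every network, one can compute in polynomial time a preemptive shared schedule whose makespan is at most $160$ times that of the best preemptive private schedule.
\end{thm}

\begin{proof}
Maximize $1/T$ subject to the following constraints, where $g$ ranges over the GPUs of $C$:
\[
\sum_Cx_{jC}\le1,\quad
\sum_C\frac{x_{jC}}{p_{jC}}\ge\frac1T,\quad
\sum_{g\in C}y_{jCg}=G_jx_{jC},\quad
0\le y_{jCg}\le x_{jC},\quad
\sum_{j,C}y_{jCg}\le1 .
\]
A preemptive private schedule of makespan $T$ gives a feasible solution. Indeed, let $x_{jC}$ be the fraction of time in which $C$ is the smallest island containing the GPUs of $j$, and let $y_{jCg}$ be the part of it in which $j$ uses $g$.

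Take an optimal solution. For $x_{jC}>0$, write $(y_{jCg}/x_{jC})_g$ as a convex combination of at most $|C|$ indicator vectors of $G_j$-subsets of $C$. Scaling by $x_{jC}$ yields \emph{items} $v=(j_v,C_v,S_v)$ with weights $z_v$. The items of any one job have total weight at most $1$, as do the items containing any one GPU.

Order the items by non-decreasing $|C_v|$. Say that $u$ \emph{covers} $v$ if $u$ is later than $v$ and $|S_u\cap S_v|\ge|S_v|/2$. Sample each item $v$ with probability $z_v/10$, pairwise independently. Discard a sampled item $v$ if
\begin{enumerate}
\item[(i)] another item of the same job is sampled, or
\item[(ii)] a sampled item covers $v$, or
\item[(iii)] the sampled earlier items $u$ that have $C_u\subseteq C_v$ and are not covered by $v$ satisfy $\sum_u|S_u|>|C_v\setminus S_v|$.
\end{enumerate}

Condition on $v$ being sampled. Event (i) has probability at most $1/10$. Since $\sum_uz_u|S_u\cap S_v|\le|S_v|$, the items covering $v$ have total weight at most $2$, and (ii) has probability at most $2/10$. Each item in (iii) has $|S_u|<2|S_u\cap(C_v\setminus S_v)|$, so the sum in (iii) has expectation at most $\frac2{10}|C_v\setminus S_v|$. By Markov's inequality, (iii) has probability at most $2/10$; if $C_v=S_v$, there are no such items. Thus $v$ survives with unconditional probability at least $z_v/20$.

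The survivors belong to distinct jobs. We claim that, with widths $|S_v|$ and homes $C_v$, they satisfy the hypothesis of Lemma~\ref{lem:deal}. Within a given island, the maximal homes of survivors are disjoint. Let $D$ be one of them, and let $v$ be the last survivor with home $D$. All other survivors with homes inside $D$ are earlier than $v$, and by (ii) they are not covered by $v$. By (iii), their total width is at most $|D|-|S_v|$. This proves the claim. The survivors can therefore be dealt and run together at bandwidths $\beta(C_v)/4$.

A pairwise independent distribution with prescribed rational marginals and polynomial support can be computed in polynomial time~\cite{KM}. Run the survivors of each outcome for $160T$ times the probability of that outcome. By~\eqref{eq:nominal}, the progress of job $j$ is at least
\[
160T\sum_{v:\,j_v=j}\frac{z_v}{20}\cdot\frac1{8p_{jC_v}}=T\sum_C\frac{x_{jC}}{p_{jC}}\ge1 .\qedhere
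\]
\end{proof}

\section{Beyond Single-Path Rings}\label{sec:beyond}

We now identify the property of rings behind Theorem~\ref{thm:price}. A \emph{traffic pattern} on $G\ge2$ workers is a nonnegative matrix $W$. At bandwidth $B$, worker $x$ sends to worker $y$ at rate $B\,W(x,y)$. For a set $X$ of workers, let $W(X)$ be the total weight from $X$ to its complement. We assume that the pattern is \emph{balanced}: each worker receives as much as it sends, so $W(X)=W(X^c)$. We normalize it so that $\max_xW(\{x\})=1$.

The \emph{minimum cut} $\mu$ is the least $W(X)$ over nonempty proper subsets $X$. The \emph{cutwidth} $\omega$ is the minimum, over orders of the workers, of the largest $W(X)$ over prefixes $X$. A schedule now also maps workers to GPUs. In a private schedule, each job runs at the largest bandwidth at which its own traffic fits the network.

\begin{thm}[Price of a Collective]\label{thm:width}
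Consider non-preemptive schedules on tree networks.
\begin{enumerate}
\item[\emph{(a)}] If every job's pattern has cutwidth at most $\omega$ and minimum cut at least $\mu>0$, then $\Tsh\le256(\omega/\mu)\,\Tpr$.
\item[\emph{(b)}] For every pattern with cutwidth $\omega$ and positive minimum cut, there is a tree network with identical jobs of that pattern such that $\Tsh\ge\omega\,\Tpr$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) A link of capacity $b(S_j)$ separates the workers of a job that spans several servers, so its private bandwidth is at most $b(S_j)/\mu$. Since $\mu\le1$, stretching a private schedule by $1/\mu$ gives a private schedule for rings with the same functions $\rho_j$. Convert it by Theorem~\ref{thm:price}(a).

Now place the workers of each job on its GPUs so that an order of minimum cutwidth follows the GPU list. The workers below a link form an interval $X_2\setminus X_1$, where $X_1\subseteq X_2$ are prefixes. We have
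\[
W(X_2\setminus X_1)\le W(X_1^c)+W(X_2)\le2\omega .
\]
Applied to single workers, this also gives $2\omega\ge1$. The pattern at bandwidth $B/(2\omega)$ thus loads no link more than the canonical ring does at bandwidth $B$. A further stretch by $2\omega$ completes the proof.

(b) Attach $G$ paths to a hub without GPUs. Each path consists of $n\ge G\omega/\mu$ one-GPU servers, and all capacities are $1$. Take $n$ jobs with $\rho_j(B)=1/\min\{B,1\}$. Place job $j$ on the $j$th server of every path. Each link that it uses separates one worker from the rest, so $\Tpr\le1$.

In a shared schedule, a job sends at least $W(X)$ data over any link that separates a set $X$ of its workers from the rest. If some job lies within one path, a link of that path carries at least $\omega$ data. Otherwise every job sends at least $\mu$ data into the hub, and one of its $G$ links carries at least $n\mu/G\ge\omega$. In both cases $\Tsh\ge\omega$.
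\end{proof}

An all-reduce must move a full gradient across every cut of the workers. If no worker sends more than a constant number of gradients, then $\mu=\Omega(1)$, and the worst-case price is $\Theta(\omega)$. The table lists three examples. The logarithmic cutwidth of complete binary trees is classical~\cite{Lengauer}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Pattern & $\mu$ & $\omega$ & Worst-case price\\ \hline
Ring & $1$ & $1$ & $\Theta(1)$\\ \hline
Complete binary tree ($G\ge7$) & $1/3$ & $\Theta(\log G)$ & $\Theta(\log G)$\\ \hline
Parameter server sharded over the workers & $1$ & $\lfloor G^2/4\rfloor/(G-1)$ & $\Theta(G)$\\ \hline
\end{tabular}
\end{center}

The first and last patterns send exactly the same amount of data per worker, yet their prices differ by a factor of $\Theta(G)$.

\begin{remark}\label{rem:multi}
On general graphs, the price of rings is unbounded if a hop may be split over many paths. For infinitely many $d$, there is a connected $d$-regular Cayley graph of even order $n$ and girth at least $2d$~\cite{LPS}. Such a graph is $d$-edge-connected~\cite{Mader}. Give it unit capacities and one GPU per node. Take $n/2$ two-GPU jobs, each of which only has to send one unit of data in each direction. The private makespan is $1/d$.

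Between two nodes, at most one path has fewer than $d$ links. In a shared schedule of makespan $T\le1/2$, at least half of each of the $n$ units must therefore travel over $d$ or more links. There are $nd$ directed links, so $ndT\ge nd/2$. The price is at least $d/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For single-path rings, the bandwidth optimality of RAR survives multi-tenancy on every network, up to an absolute constant and without migration. The approximability of the makespan is $\Theta(h)$ with or without contention, and preemption or a small surplus of GPUs removes the dependence on $h$. On trees, the balanced bandwidth-optimal collectives with a bounded price of contention are exactly those of bounded normalized cutwidth. We leave open the best constants, the growth rate of the price under multipath routing, and the case of jobs that arrive online.

\end{document}
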